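# Identifying Linear Complementarity Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity system with $k$ hidden contacts has up to $2^k$ affine modes. When the contacts are linearly independent, we identify such a system from one noisy trajectory, with time and sample complexity polynomial in $k$ and the dimension. The trajectory need only show every *pair* of contacts in each of its four configurations, and we prove that no algorithm can do without this condition. We use no optimization oracle and no mixing assumption, and the noise is Gaussian with unknown covariance. The analysis rests on error bounds for the polynomials and differential operators that annihilate the data.

## 1 Introduction

We consider the task of recovering the equations of a system that makes and breaks contacts, without observing the forces or being told which contacts are closed. A standard model is the linear complementarity system [HSW00, JAHP22]. Parameters $\theta=(A,a,C,D,c,F)$ define a map $f_\theta:\mathbb R^d\to\mathbb R^m$ by

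$$
f_\theta(x)=Ax+C\lambda+a,\qquad s=Dx+F\lambda+c,\qquad \lambda,s\in\mathbb R^k_{\ge0},\qquad \lambda_is_i=0\ \ \forall i. \tag{1}
$$

Here $\lambda_i$ is the force at contact $i$ and $s_i$ is its gap. The last three conditions have a unique solution for every value of $Dx+c$ exactly when $F$ is a P-matrix, that is, when all its principal minors are positive [CPS92, Section 3.3]. A *mode* specifies which of $\lambda_i,s_i$ vanishes for each $i$. The map $f_\theta$ is affine on each mode.

**Problem 1.1 (Identifying a Complementarity System).** We observe $(x_t,y_t)$ for $t=1,\dots,T$, where $y_t=f_\theta(x_t)+\xi_t$, the $\xi_t$ are noise, and $x_t$ may depend on the past. The goal is to output $\hat\theta$ such that
$$\|f_{\hat\theta}(x)-f_\theta(x)\|\le\epsilon(1+\|x\|)\quad\text{for all }x\in\mathbb R^d.$$

On a trajectory, $x_t$ consists of the current state and control, and $y_t$ is the next state. The problem also covers learning quadratic programming layers [AK17] and ReLU equilibrium networks [WK20]; see Appendix B.

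Earlier work falls into three groups. The first treats (1) as a general piecewise affine model. Fitting such models is NP-hard [Lau15]. Algebraic methods [VSMS03, HLD20] use polynomials whose degree is the number of modes. The online learner of [BST23] has regret polynomial in the number of modes and calls an empirical risk minimization oracle. For (1), these bounds are at least exponential in $k$.

The second group designs losses adapted to complementarity [PHP20, JAHP22] and studies their generalization [BHMP22]. The losses are nonconvex, and these works do not prove that a good minimizer can be found efficiently.

The third group gives efficient algorithms for *uncoupled* contacts, where $F=I$ and each force is an explicit ReLU of $x$. These results assume either that the forces are observed up to noise [FRS20, KNJN21], or that the $x_t$ are i.i.d. from a symmetric distribution [GKLW19, BJW19]. In a mechanical system, however, pushing on one contact changes the others, so the forces are defined only implicitly.

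This leaves the following question.

> *Can a system with $k$ coupled, unobserved contacts be identified in time polynomial in $k$, from a trajectory that misses almost all of its modes?*

We answer it affirmatively for linearly independent contacts, and we determine what the trajectory must contain.

### 1.1 Overview of Results

We use three conditions, stated formally in Section 2.1.

- **Independent contacts.** $C$ and $D$ have rank $k$, and $F$ is a P-matrix.
- **Smoothed data.** Given the past, the law of $x_t$ changes little under small translations. The regressors have bounded moments, and the noise is Gaussian.
- **Pairwise excitation.** Every two contacts spend at least a $\gamma$ fraction of the time in each of their four joint configurations.

On a trajectory, process noise and dithered controls provide the smoothness. Pairwise excitation concerns only $O(k^2)$ events, and it can hold with constant $\gamma$ when every mode has probability $2^{-k}$.

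**Theorem 1.2 (Main Result, Informal).** *Under these conditions, Problem 1.1 can be solved from $T=\mathrm{poly}(d,m,1/\gamma)/\epsilon^2$ observations in time $T\cdot\mathrm{poly}(d,m)$. The sample size also depends polynomially on the conditioning, moment and smoothness parameters. The algorithm recovers the noise covariance, and it recovers $\theta$ up to the symmetries of (1).*

*Conversely, suppose that some configuration of some pair has probability at most $\gamma$ in each round. Then every algorithm needs $\Omega(1/\gamma)$ observations to reach a sufficiently small inverse-polynomial accuracy.*

See Theorem 3.3 and Proposition 3.7. For i.i.d. regressors, these bounds show that a well-conditioned system in our class is identifiable in polynomial time whenever it is identifiable from polynomially many samples. The algorithm also tolerates adversarial disturbances, with error linear in their root mean square.

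To our knowledge, no guarantee polynomial in $k$ was known even for noiseless data, Gaussian regressors and symmetric positive definite $F$. Our polynomials have large degree, which we have not optimized.

Some structural assumption is needed. Every feedforward ReLU network has the form (1), and networks with two hidden layers are cryptographically hard to learn under Gaussian inputs [CGKM22].

### 1.2 Technical Contributions

Since $C$ is injective, each $\lambda_i$ and $s_i$ is an unknown affine function of $(x,f_\theta(x))$. All modes therefore satisfy the same $k$ quadratic equations $\lambda_is_i=0$. We find the span of these equations and factor it. Two obstacles arise.

**An error bound for quadratics.** The data visit few modes and could satisfy other equations by accident. We show that the mean square of a quadratic on the noise-free data controls its distance to the true equations. The reason is that a quadratic monomial involves at most two contacts. Pairwise excitation makes each forbidden monomial visible in a $\gamma$ fraction of the rounds, and smoothness prevents the other monomials from cancelling it.

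**An error bound for differential operators.** Noisy data satisfy none of the equations. The noise can be removed from the moments if its covariance $\Sigma$ is known, but solving jointly for $\Sigma$ and the equations is nonlinear. We instead compute all operators, from a fixed second-order family, that annihilate the observed moments. This is a linear problem. Testing against products of the true equations shows that it has no spurious solutions, and $\Sigma$ can then be read off the first-order coefficients.

The final factorization uses Jennrich's simultaneous diagonalization [LRA93]. The plan of computing a nullspace and then diagonalizing was used for $F=I$ in [GKLW19]. Appendix A gives further comparisons.

### 1.3 Notation

Let $n=d+m$ and $f=f_\theta$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the Euclidean norm of the coefficients of a polynomial. The pseudoinverse of $M$ is $M^+$, and its $j$-th largest singular value is $\sigma_j(M)$. The symbol $\nabla$ always means differentiation **in $y$ only**.

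Using the parameters of Section 2.1 and a failure probability $\delta$, put
$$\Lambda=\frac{n\kappa R}{\rho\gamma\delta}.$$
We write $E\lesssim E'$ if $E\le\Lambda^{O(1)}E'$ with an absolute exponent, and $E\asymp E'$ if this holds in both directions. Running times count arithmetic operations, with eigendecompositions as polynomial-time primitives.

## 2 Geometry of the Noise-Free Data

### 2.1 Systems and Data Assumptions

Throughout, $\kappa,R\ge1$ and $\rho,\gamma,\delta\in(0,1]$.

**Assumption 2.1 (Independent Contacts).** All components of $\theta$ have norm at most $\kappa$, and $\sigma_k(C),\sigma_k(D)\ge1/\kappa$. Moreover, for all $\lambda,s\in\mathbb R^k$,
$$
\lambda_is_i\le0\ \ \forall i\quad\Longrightarrow\quad\|\lambda\|+\|s\|\le\kappa\|s-F\lambda\|. \tag{2}
$$

A matrix $F$ is a P-matrix if and only if no nonzero $\lambda$ satisfies $\lambda_i(F\lambda)_i\le0$ for all $i$ [CPS92, Section 3.3]. By compactness, (2) holds for some $\kappa$ exactly when $F$ is a P-matrix.

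Call a distribution on $\mathbb R^d$ *$\rho$-smooth* if translating it by any $v$ changes it by at most $\|v\|/\rho$ in total variation.

**Assumption 2.2 (Smoothed Data).** We observe $y_t=f(x_t)+\xi_t+\zeta_t$, and there is a filtration $(\mathcal F_t)$ with the following properties.

1. The regressor $x_t$ is $\mathcal F_t$-measurable, its law given $\mathcal F_{t-1}$ is $\rho$-smooth, and $\mathbb E\|x_t\|^{16}\le R^{16}$.
2. The noise $\xi_t$ is $\mathcal F_{t+1}$-measurable and has law $N(0,\Sigma)$ given $\mathcal F_t$. The matrix $\Sigma\succeq0$ is unknown, with $\|\Sigma\|\le R^2$.
3. The disturbances $\zeta_t$ are arbitrary subject to $\|\zeta_t\|\le R$.

We call the $2k$ variables $\lambda_i,s_i$ *literals*, and we call $\lambda_i$ and $s_i$ *partners*. A literal is *active* at $x$ if it is positive in the solution of (1).

**Definition 2.3 (Pairwise Excitation).** The sample is *$\gamma$-exciting* if any two literals that are not partners, possibly equal, are both active at $x_t$ for at least $\gamma T$ values of $t$.

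Three operations leave $f$ unchanged: permuting the contacts, multiplying a literal by a positive number, and exchanging two partners. After any of them, one solves the linear equations again for $f(x)$ and $s$. We call the resulting parameters *equivalent* to $\theta$.

### 2.2 Pairwise Excitation Gives an Error Bound

Let the rows of $D_\perp$ and $C_\perp$ be orthonormal bases of $\ker D$ and $(\operatorname{range}C)^\perp$, respectively. Define affine functions of $p=(x,y)\in\mathbb R^n$ by
$$
\lambda=C^+(y-Ax-a),\quad s=Dx+F\lambda+c,\quad w=D_\perp x,\quad r=C_\perp(y-Ax-a).
$$
These form a coordinate system, with inverse
$$
x=D^+(s-F\lambda-c)+D_\perp^\top w,\qquad y=Ax+a+C\lambda+C_\perp^\top r. \tag{3}
$$
Both changes of coordinates have coefficients $\lesssim1$. They therefore change the norm of a bounded-degree polynomial by a factor $\asymp1$.

At a *clean point* $(x,f(x))$, the functions $\lambda,s$ agree with the solution of (1). Hence the $m$ polynomials
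$$(g_1,\dots,g_m)=(\lambda_1s_1,\dots,\lambda_ks_k,\ r_1,\dots,r_{m-k})$$
vanish at every clean point. Let $J(p)$ be the $m\times m$ matrix with rows $\nabla g_i(p)$. Let $z(x)=\lambda-s$, evaluated at $(x,f(x))$.

**Lemma 2.4.** *Under Assumption 2.1, the following hold.*

*(a) The solution of (1) satisfies $\|\lambda\|+\|s\|\le\kappa^2(1+\|x\|)$, and $z$ is $\kappa^2$-Lipschitz.*

*(b) If $x$ has a $\rho$-smooth law, then $\Pr[|z_i(x)|<\tau]\le2\kappa^3\tau/\rho$ for every $\tau>0$.*

*(c) Let $\tau\in(0,1]$. If $\lambda(p),s(p)\ge0$ and $\lambda_i(p)+s_i(p)\ge\tau$ for all $i$, then $\sigma_m(J(p))\ge\tau/(4\kappa^3)$.*

*Proof.* (a) The first bound is (2) applied to the solution. The difference $(\Delta\lambda,\Delta s)$ of two solutions satisfies $\Delta\lambda_i\Delta s_i\le0$ and $\Delta s-F\Delta\lambda=D\Delta x$. So (2) also gives the second bound.

(b) Let $v=-D^+e_i$ and $t>0$. Subtract the solution at $x$ from the solution at $x+tv$. The vector $s^*=\Delta s+te_i$ then equals $F\Delta\lambda$.

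If $\Delta\lambda_is_i^*\le0$, then (2) gives $\Delta\lambda=s^*=0$, so $\Delta s_i=-t$. Otherwise $t\Delta\lambda_i>-\Delta\lambda_i\Delta s_i\ge0$. In both cases $\Delta\lambda_i\ge0\ge\Delta s_i$.

Now apply (2) to the pair $(\Delta\lambda-\Delta\lambda_ie_i,\ s^*)$. This gives $|s_i^*|\le\kappa^2\Delta\lambda_i$, and hence
$$t=s_i^*-\Delta s_i\le\kappa^2\big(z_i(x+tv)-z_i(x)\big).$$
Take $t=2\kappa^2\tau$. Then $z_i(x)>-\tau$ implies $z_i(x+tv)\ge\tau$, so
$$\Pr[|z_i(x)|<\tau]\le\Pr[z_i(x+tv)\ge\tau]-\Pr[z_i(x)\ge\tau]\le t\kappa/\rho.$$

(c) Fix $v\in\mathbb R^m$. Put $\dot\lambda=C^+v$, $\dot s=F\dot\lambda$, and
$$\omega_i=\frac{s_i(p)\dot\lambda_i+\lambda_i(p)\dot s_i}{s_i(p)+\lambda_i(p)}.$$
The numerator is $(J(p)v)_i$, so $\|\omega\|\le\|J(p)v\|/\tau$. Since $\omega_i$ lies between $\dot\lambda_i$ and $\dot s_i$, (2) applies to $(\dot\lambda-\omega,\dot s-\omega)$. It gives
$$\|\dot\lambda\|\le\|\omega\|+\kappa(1+\kappa)\|\omega\|\le3\kappa^2\|\omega\|.$$
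Finally, $v=C\dot\lambda+C_\perp^\top C_\perp v$ and $\|C_\perp v\|\le\|J(p)v\|$. Thus $\|v\|\le4\kappa^3\|J(p)v\|/\tau$. ∎

For a polynomial $q$ of degree at most two, obtain $q^\circ$ by writing $q$ in the coordinates $(\lambda,s,w,r)$ and deleting the monomials $\lambda_is_i$ and all monomials that contain a coordinate of $r$. Then $q=q^\circ$ at clean points. Define
$$\mathcal Q=\{q:q^\circ=0\},\qquad \mathcal R=\operatorname{span}(r_1,\dots,r_{m-k}).$$
The affine members of $\mathcal Q$ are exactly those of $\mathcal R$, and
$$N:=\dim\mathcal Q=k+\tbinom{n+2}2-\tbinom{d+k+2}2 .$$

Let $\mathbb E_0$ denote the average over the $T$ clean points $(x_t,f(x_t))$. From now on fix $\tau=\gamma\rho/(40n^2\kappa^3)$, and call $x$ *good* if $\min_i|z_i(x)|\ge\tau$.

**Lemma 2.5 (Error Bound for Quadratics).** *Suppose that Assumptions 2.1 and 2.2 hold and that $T$ exceeds a sufficiently large absolute power of $\Lambda$. With probability at least $1-\delta/3$, if the sample is $\gamma$-exciting, then*
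$$
\mathbb E_0[q^2\mathbf 1_{\rm good}]\gtrsim\|q^\circ\|^2\qquad\text{for all }q\text{ of degree at most two}. \tag{4}
$$

*Proof.* We first pass to a smooth distribution. Let $\mathcal D$ be the average over $t$ of the law of $x_t$ given $\mathcal F_{t-1}$. This random distribution is $\rho$-smooth.

For a fixed function $\psi$ with $\max_t\mathbb E\psi(x_t)^2\lesssim1$, orthogonality of martingale differences gives
$$\mathbb E\Big(\frac1T\sum_t\psi(x_t)-\mathbb E_{\mathcal D}\psi\Big)^2\lesssim\frac1T.$$
Apply this to the indicators that a given pair of literals is active. Apply it also to the functions $\phi(x,f(x))\mathbf 1_{\rm good}(x)$ for monomials $\phi$ of degree at most four, which qualify by Lemma 2.4(a).

Let $R_1=48R/(\gamma\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ all these deviations are $\lesssim T^{-1/2}$ and $\mathcal D(\|x\|>R_1)\le\gamma/8$. Assume this event and excitation. Every pair of non-partners is then active with $\mathcal D$-probability at least $\gamma/2$.

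We may assume that $q=q^\circ$ and that its largest coefficient in the new coordinates has absolute value one. The corresponding monomial contains at most two literals, and they are not partners. Choose non-partners $\alpha,\beta$ that include all of its literals. Define
$$\Omega=\{x:\ \alpha,\beta\text{ are active},\ \min_i|z_i(x)|\ge2\tau,\ \|x\|\le R_1\}.$$
By Lemma 2.4(b),
$$
\mathcal D(\Omega)\ge3\gamma/8-4k\kappa^3\tau/\rho. \tag{5}
$$

Let $h=\tau/(2\kappa^2)$ and $V=\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}\subset\mathbb R^d$. Note that $|V|\le n^2$.

**Claim 2.6.** *There is $\vartheta\gtrsim1$, independent of $q$, with the following property. For every $x\in\Omega$, some point $x+hv$ with $v\in V$ belongs to*
$$\Omega'=\{x':x'\text{ is good and }|q(x',f(x'))|\ge\vartheta\}.$$

*Proof of Claim 2.6.* By Lemma 2.4(a), all points within distance $2h$ of $x$ are good and lie in the mode of $x$. Let $\omega\in\mathbb R^d$ list $w$ and the $k$ active literals of this mode. Setting $r$ and the other literals to zero turns $q$ into a polynomial $q_0(\omega)$. It retains the coefficient of absolute value one, because $\alpha$ and $\beta$ are active.

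By (3), the regressor in this mode is an affine function $X(\omega)$ with coefficients $\lesssim1$. The image of $X$ contains a ball, so $X$ is invertible. Thus $\phi(v)=q_0(X^{-1}(x+hv))$ is a quadratic, and it equals $q(x+hv,f(x+hv))$ for $\|v\|\le2$.

The identity $q_0(\omega)=\phi((X(\omega)-x)/h)$ shows that $\|\phi\|\gtrsim1$. By finite differences, every coefficient of $\phi$ is at most $4\max_{v\in V}|\phi(v)|$ in absolute value. The claim follows. ∎

The claim and smoothness give $\mathcal D(\Omega)\le n^2(\mathcal D(\Omega')+2h/\rho)$. Together with (5), this yields
$$n^2\mathcal D(\Omega')\ge3\gamma/8-5n^2\kappa^3\tau/\rho=\gamma/4.$$
Hence $\mathbb E_{\mathcal D}[q^2\mathbf 1_{\rm good}]\gtrsim1$. Passing from $\mathcal D$ to $\mathbb E_0$ changes this by $\lesssim T^{-1/2}$, uniformly over the normalized $q$. This proves (4). ∎

## 3 Efficient Identification

### 3.1 An Error Bound for Differential Operators

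For a matrix $\Gamma$, let $H_\Gamma=\exp(\frac12\nabla^\top\Gamma\nabla)$ act on polynomials, where the series is finite. This operator preserves degree and has inverse $H_{-\Gamma}$. For the noise covariance,
$$(H_\Sigma\phi)(x,y)=\mathbb E_{\xi\sim N(0,\Sigma)}\,\phi(x,y+\xi).$$
Let $\hat{\mathbb E}$ denote the average over the observed points, and set
$$\eta=T^{-1/2}+\Big(\frac1T\sum_t\|\zeta_t\|^2\Big)^{1/2}.$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta/3$, every monomial $\phi$ of degree at most eight satisfies*
$$
\mathbb E_0|\phi|\lesssim1,\qquad|\hat{\mathbb E}\phi-\mathbb E_0[H_\Sigma\phi]|\lesssim\eta. \tag{6}
$$

*Proof.* By Markov's inequality, with probability at least $1-\delta/6$ the average of $(1+\|x_t\|+\|\xi_t\|)^{16}$ is $\lesssim1$. With Lemma 2.4(a), this gives the first bound.

The terms $\phi(x_t,f(x_t)+\xi_t)-(H_\Sigma\phi)(x_t,f(x_t))$ are martingale differences with second moments $\lesssim1$. With probability at least $1-\delta/6$, their averages are $\lesssim T^{-1/2}$ in absolute value for all $\phi$. Adding $\zeta_t$ changes the $t$-th term by $\lesssim\|\zeta_t\|(1+\|x_t\|+\|\xi_t\|)^7$. Cauchy–Schwarz completes the proof. ∎

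We consider operators $L=(q,b,S)$ of the form
$$L\phi=q\phi+b\cdot\nabla\phi+\langle S,\nabla^2\phi\rangle.$$
Here $q$ has degree at most two, $b:\mathbb R^n\to\mathbb R^m$ is affine, and $S$ is a constant symmetric matrix. We measure $L$ by the Euclidean norm of its coefficients. Define
$$\mathcal N_0=\{(q,b,0):q\in\mathcal Q,\ b\in\mathcal R^m\}.$$
This space has dimension $N+m(m-k)$. Every $L\in\mathcal N_0$ satisfies $L\phi=0$ at clean points. The next proposition is a quantitative converse.

**Proposition 3.2 (Error Bound for Operators).** *Suppose that (4) and (6) hold. Then every $L$ satisfies*
$$\operatorname{dist}(L,\mathcal N_0)\lesssim\operatorname{res}(L):=\max\{|\mathbb E_0[L\psi]|:\ \deg\psi\le6,\ \|\psi\|\le1\}.$$

*Proof.* After subtracting an element of $\mathcal N_0$, we may assume that $q=q^\circ$ and $b_j=b_j^\circ$ for all $j$. By Lemma 2.4(c), $\sigma_m(J)\gtrsim1$ at good clean points. Applying (4) to the constant $1$ gives $\mathbb E_0\mathbf 1_{\rm good}\gtrsim1$. We bound $S$, $b$ and $q$ in turn.

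First take $\psi=\sum_{i,j}g_ig_j\,(\nabla g_i^\top S\nabla g_j)$. It has degree at most six and norm $\lesssim\|S\|$. At a clean point all $g_i$ vanish. Hence $\psi=0$ and $\nabla\psi=0$ there, and $L\psi=2\|JSJ^\top\|_F^2$. Therefore
$$\|S\|^2\lesssim\mathbb E_0\|JSJ^\top\|_F^2\lesssim\operatorname{res}(L)\,\|S\|.$$

Next take $\psi=\sum_ig_i\,(b\cdot\nabla g_i)$, which has degree at most four and norm $\lesssim\|b\|$. At a clean point $p$, we have $L\psi=\|J(p)b(p)\|^2+\langle S,\nabla^2\psi\rangle$. Applying (4) to each $b_j$ gives
$$\|b\|^2\lesssim\mathbb E_0\|J(p)b(p)\|^2\lesssim\big(\operatorname{res}(L)+\|S\|\big)\|b\|.$$

Finally, the test $\psi=q$ gives
$$\|q\|^2\lesssim\mathbb E_0q^2\lesssim\big(\operatorname{res}(L)+\|b\|+\|S\|\big)\|q\|.$$
Thus $\|S\|$, $\|b\|$ and $\|q\|$ are all $\lesssim\operatorname{res}(L)$. ∎

To use this on noisy data, we conjugate by $H_\Sigma$. This operator commutes with $\nabla$ and with multiplication by $x$. It also satisfies $H_\Sigma(y_j\phi)=(y_j+(\Sigma\nabla)_j)H_\Sigma\phi$, which is Gaussian integration by parts. Expanding with these rules shows that
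$$
L^\Sigma:=H_\Sigma LH_{-\Sigma}=(H_\Sigma q,\ \ b+\Sigma\nabla q,\ \ S') \tag{7}
$$
for a constant symmetric matrix $S'$. Here $H_\Sigma q-q$ is a constant. The map $L\mapsto L^\Sigma$ is linear, its inverse is $L\mapsto L^{-\Sigma}$, and both have norm $\lesssim1$.

### 3.2 The Algorithm and Its Analysis

Write $\mathbf p=(1,x,y)$. We identify an affine function $\ell^\top\mathbf p$ with the vector $\ell$, and a quadratic $\mathbf p^\top Q\mathbf p$ with the symmetric matrix $Q$. Symmetric matrices carry the Frobenius inner product. For a quadratic form, $\operatorname{Ker}_j$ denotes the orthogonal projector onto the eigenvectors of its $j$ smallest eigenvalues.

---

**Algorithm 1: Identification from Moments**

**Input:** The observations and the number of contacts $k$.

1. Compute $\hat{\mathbb E}\phi$ for all monomials of degree at most eight. Let $\bar p=\hat{\mathbb E}(x,y)$.

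2. Let $P$ be $\operatorname{Ker}_{N+m(m-k)}$ of the form $L\mapsto\sum_\phi(\hat{\mathbb E}[L\phi])^2$, summed over monomials of degree at most six. Define linear maps $\mathsf GL=\nabla q(\bar p)$ and $\mathsf BL=b(\bar p)$. Set $\hat\Sigma=-(\mathsf BP)(\mathsf GP)^+$.

3. Put $\tilde{\mathbb E}\phi=\hat{\mathbb E}[H_{-\hat\Sigma}\phi]$. Let $I-\Pi$ be $\operatorname{Ker}_{m-k}$ of $\ell\mapsto\tilde{\mathbb E}(\ell^\top\mathbf p)^2$. Let $P'$ be $\operatorname{Ker}_N$ of $Q\mapsto\tilde{\mathbb E}(\mathbf p^\top Q\mathbf p)^2$.

4. Draw independent standard Gaussian symmetric matrices $Z_1,Z_2$, and set $Q_j=\Pi\,P'(Z_j)\,\Pi$. Let $M=Q_1Q_2^+$, truncating $Q_2$ to rank $2k$ before inversion. Sort the $2k$ eigenvalues of $M$ of largest modulus by real part, and group them into consecutive pairs. Let $\Pi_i$ be the spectral projector of pair $i$, and set $K_i=\Pi_iQ_2\Pi_i^\top$.

5. For each $i$, let $\omega_+,\omega_-$ be the largest and smallest eigenvalues of $K_i$, with unit eigenvectors $e_+,e_-$. Divide each of the two affine functions $\sqrt{\omega_+}\,e_+\pm\sqrt{-\omega_-}\,e_-$ by its value at $\bar p$. Call the results $\hat\lambda_i$ and $\hat s_i$.

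6. Solve the linear system $\hat\lambda(x,y)=\lambda$, $(I-\Pi)\mathbf p=0$ for $y$ by least squares. This gives $y=\hat Ax+\hat C\lambda+\hat a$. Substitute it into $\hat s(x,y)$ to obtain $\hat Dx+\hat F\lambda+\hat c$.

**Output:** $\hat\theta=(\hat A,\hat a,\hat C,\hat D,\hat c,\hat F)$ and $\hat\Sigma$. Report failure if a step is undefined.

---

**Theorem 3.3 (Main Result).** *There is an absolute constant $c_0$ for which the following holds under Assumptions 2.1 and 2.2. Algorithm 1 runs in time $Tn^{O(1)}$. With probability at least $1-\delta$, if the sample is $\gamma$-exciting and $\eta\le\Lambda^{-c_0}$, then:*

1. *$\|\hat\Sigma-\Sigma\|\le\Lambda^{c_0}\eta$.*
2. *$\|\hat\theta-\theta'\|\le\Lambda^{c_0}\eta$ for some $\theta'$ equivalent to $\theta$.*
3. *$\hat F$ is a P-matrix, and $\|f_{\hat\theta}(x)-f(x)\|\le\Lambda^{c_0}\eta(1+\|x\|)$ for all $x$.*

The algorithm never solves a complementarity problem or assigns an observation to a mode. To analyze it, we first consider the *ideal run*, in which each $\hat{\mathbb E}\phi$ is replaced by $\mathbb E_0[H_\Sigma\phi]$.

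**Lemma 3.4 (The Ideal Run).** *Suppose that (4) and (6) hold. With probability at least $1-\delta/3$ over $Z_1,Z_2$, the ideal run outputs $\Sigma$ and parameters $\theta'$ equivalent to $\theta$, with scaling factors $\asymp1$. All quantities in the run have norm $\lesssim1$. All eigenvalue gaps that it uses, singular values that it inverts, and numbers that it divides by or takes roots of have magnitude $\gtrsim1$.*

*Proof.* We follow the steps in order.

*Step 1.* The point $\bar p$ is the mean of the clean points, so $r(\bar p)=0$. Each literal $\alpha$ is nonnegative at clean points. Hölder's inequality, (4) and (6) give
$$\alpha(\bar p)=\mathbb E_0\alpha\ge\frac{(\mathbb E_0\alpha^2)^{3/2}}{(\mathbb E_0\alpha^4)^{1/2}}\gtrsim1.$$
Thus $\alpha(\bar p)\asymp1$, and Lemma 2.4(c) gives $\sigma_m(J(\bar p))\gtrsim1$.

*Step 2.* We have $\mathbb E_0[H_\Sigma L\phi]=\mathbb E_0[L^\Sigma H_\Sigma\phi]$. Both $H_\Sigma$ and its inverse have norm $\lesssim1$ on polynomials of degree at most six. By Proposition 3.2, the form in Step 2 has kernel
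$$\mathcal N=\{L:L^\Sigma\in\mathcal N_0\},$$
and its nonzero eigenvalues are $\gtrsim1$. So $P$ projects onto $\mathcal N$.

For $L\in\mathcal N$, (7) gives $b+\Sigma\nabla q\in\mathcal R^m$. Evaluating at $\bar p$ yields $\mathsf BP=-\Sigma\,\mathsf GP$.

It remains to invert $\mathsf GP$. Given $v\in\mathbb R^m$, let $q=\sum_i(J(\bar p)^{-\top}v)_i\,g_i$ and $L=(q,0,0)^{-\Sigma}$. Then $L\in\mathcal N$, $\mathsf GL=v$, and $\|L\|\lesssim\|v\|$. Hence $\sigma_m(\mathsf GP)\gtrsim1$ and $\hat\Sigma=\Sigma$.

*Step 3.* Now $\tilde{\mathbb E}=\mathbb E_0$. By (4), the two forms have kernels $\mathcal R$ and $\mathcal Q$, and their nonzero eigenvalues are $\gtrsim1$. Thus $\Pi$ projects onto $\mathcal R^\perp$ and $P'$ projects onto $\mathcal Q$.

*Step 4.* Regard literals as vectors. Let $u_i=\Pi\lambda_i$, $v_i=\Pi s_i$, and $U=[u_1,v_1,\dots,u_k,v_k]$. The functions $(1,\lambda,s,w,r)$ form a basis whose singular values are $\asymp1$. Since $\Pi$ removes only the span of $r$, all $2k$ singular values of $U$ are $\asymp1$.

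Let $\mu_i$ and $\nu_i$ be the coefficients of $\lambda_is_i$ in $P'(Z_1)$ and $P'(Z_2)$. With $W_i=(u_iv_i^\top+v_iu_i^\top)/2$, we have
$$Q_1=\sum_i\mu_iW_i,\qquad Q_2=\sum_i\nu_iW_i.$$
The linear map $Z_1\mapsto\mu$ has norm $\lesssim1$. So does its right inverse $\mu\mapsto\sum_i\mu_i\lambda_is_i$. Hence $\mu$ and $\nu$ are independent centered Gaussian vectors whose covariance eigenvalues are $\asymp1$.

Apply Gaussian tail and density bounds, first to $\nu$ and then to $\mu$ given $\nu$. With probability at least $1-\delta/3$,
$$|\mu_i|\asymp1,\qquad|\nu_i|\asymp1,\qquad|\mu_i\nu_j-\mu_j\nu_i|\gtrsim1\quad(i\ne j).$$
On this event $Q_2$ has rank $2k$, $\sigma_{2k}(Q_2)\gtrsim1$, and
$$M=U\operatorname{diag}\Big(\frac{\mu_1}{\nu_1}I_2,\dots,\frac{\mu_k}{\nu_k}I_2\Big)U^+.$$
The eigenvalues $\mu_i/\nu_i$ are separated from each other and from zero by $\gtrsim1$. Extending $U$ by an orthonormal basis of $(\operatorname{range}U)^\perp$ gives an eigenbasis with condition number $\lesssim1$. After permuting the contacts, $K_i=\nu_iW_i$.

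*Step 5.* The nonzero eigenvalues of $K_i$ are $\nu_i(u_i\cdot v_i\pm\|u_i\|\|v_i\|)/2$. They have opposite signs, and their magnitudes are $\asymp1$ because $\sigma_{2k}(U)\gtrsim1$.

The two affine functions formed in Step 5 have norm $\asymp1$, and their product is $\mathbf p^\top K_i\mathbf p$. By unique factorization, they are multiples of $u_i$ and $v_i$. Their values at $\bar p$ therefore have magnitude $\asymp1$. After normalization,
$$\{\hat\lambda_i,\hat s_i\}=\{u_i/\lambda_i(\bar p),\ v_i/s_i(\bar p)\}.$$

*Step 6.* The equation $(I-\Pi)\mathbf p=0$ says that $r=0$. On this affine space, $\hat\lambda_i$ and $\hat s_i$ are the two literals of contact $i$, multiplied by positive factors $\asymp1$.

Apply Lemma 2.4(c) at a point where each $(\lambda_i,s_i)$ is $(1,0)$ or $(0,1)$. It shows that the gradients of $r$, together with the gradient of any one literal from each contact, form a matrix with smallest singular value $\gtrsim1$. Each $\hat\lambda_i$ differs from a scaled literal by an element of $\mathcal R$ of norm $\lesssim1$. Hence the coefficient matrix of $y$ in Step 6 also has smallest singular value $\gtrsim1$, and the system has an exact solution. The output describes the space $r=0$ in the renamed literals, so it is equivalent to $\theta$. ∎

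We pass to the actual run using standard perturbation bounds. Part (a) below follows from the Bauer–Fike theorem and the resolvent integral for spectral projectors. Part (b) follows from the bounds of Weyl and Wedin. See [SS90].

**Fact 3.5.** *Let $Y$ have dimensions and norm $\lesssim1$. Let $\|\hat Y-Y\|\le\eta'$, where $\eta'$ is below a sufficiently small inverse power of $\Lambda$.*

*(a) Suppose that $Y$ has an eigenbasis with condition number $\lesssim1$, and an eigenvalue of multiplicity $j$ at distance $\gtrsim1$ from the others. Then the corresponding $j$ eigenvalues of $\hat Y$, and their joint spectral projector, are within $\Lambda^{O(1)}\eta'$ of those of $Y$.*

*(b) Suppose that $Y$ has rank $j$ and $\sigma_j(Y)\gtrsim1$. Then the pseudoinverse of the best rank-$j$ approximation of $\hat Y$ is within $\Lambda^{O(1)}\eta'$ of $Y^+$.*

We also need to know that the equivalent system remains well conditioned.

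**Claim 3.6.** *The matrix $F'$ from the ideal run satisfies (2) with a constant $\kappa'\lesssim1$.*

*Proof.* Let $(\lambda',s')$ be the renamed version of an arbitrary pair $(\lambda,s)\in\mathbb R^{2k}$. Renaming preserves the signs of the products, and it changes norms by a factor $\asymp1$.

The conditions $s=F\lambda$ and $s'=F'\lambda'$ are equivalent, because both describe the directions inside $r=0$ along which $x$ is fixed. The linear map $(\lambda',s')\mapsto s-F\lambda$ has norm $\lesssim1$ and vanishes when $s'=F'\lambda'$. Hence $\|s-F\lambda\|\lesssim\|s'-F'\lambda'\|$, and the claim follows from (2). ∎

*Proof of Theorem 3.3.* Step 1 takes time $Tn^{O(1)}$. The other steps work with matrices of size $n^{O(1)}$.

The events of Lemmas 2.5, 3.1 and 3.4 fail with total probability at most $\delta$. Assume that they hold, that the sample is $\gamma$-exciting, and that $\eta\le\Lambda^{-c_0}$. By (6), the inputs of the actual and ideal runs differ by $\lesssim\eta$.

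The algorithm has an absolute constant number of stages, with the $k$ contacts treated in parallel. Each stage is a polynomial map of bounded degree, a square root, a division, or an operation covered by Fact 3.5. Lemma 3.4 and its proof verify the conditioning that each stage needs. In Step 5 the eigenvalues are simple, so their projectors determine the eigenvectors up to sign. We give the ideal run the matching signs.

Each stage therefore multiplies the error by at most $\Lambda^{O(1)}$. For large $c_0$, all intermediate errors are small enough for Fact 3.5 to apply and for the algorithm to select the intended eigenvalues. Each pair in Step 4 is then closed under complex conjugation, so its projector is real. This proves parts 1 and 2.

For part 3, we have $\|\hat F-F'\|\le1/(2\kappa')$ when $c_0$ is large. Thus $\hat F$ satisfies (2) with constant $2\kappa'$ and is a P-matrix.

Fix $x$. Let $(\lambda',s')$ be the solution for $\theta'$, and let $(\lambda'+\Delta\lambda,s'+\Delta s)$ be the solution for $\hat\theta$. Then $\Delta\lambda_i\Delta s_i\le0$ and
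$$\Delta s-\hat F\Delta\lambda=(\hat D-D')x+(\hat F-F')\lambda'+\hat c-c'.$$
By (2) and Lemma 2.4(a), $\|\Delta\lambda\|\lesssim\eta(1+\|x\|)$. Substituting into (1) and using $f_{\theta'}=f$ completes the proof. ∎

### 3.3 Pairwise Excitation Is Necessary

The following lower bound applies around every system in our class. The regressors may be generated from past observations by any rule, including a controller chosen by the learner. We take $\zeta_t=0$.

**Proposition 3.7.** *Let $\theta$ satisfy Assumption 2.1, and let $\alpha,\beta$ be literals of different contacts. There are $\tilde\theta$, satisfying Assumption 2.1 with parameter $2\kappa$, and $\epsilon\ge(2\kappa)^{-O(1)}$ with the following property. Suppose that an algorithm solves Problem 1.1 to accuracy $\epsilon$ with probability at least $2/3$ on both $\theta$ and $\tilde\theta$. Then, under $\theta$, the literals $\alpha,\beta$ are both active in some round with probability at least $1/3$.*

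*In particular, if they are both active with probability at most $\gamma$ in each round, then $T\ge1/(3\gamma)$.*

*Proof.* Let $\beta'$ be the partner of $\beta$. Replace it by the new literal $\beta'+h\alpha$, for a small $h\in(0,1)$, and solve the linear equations of (1) again for the output and the gaps. The resulting parameters $\tilde\theta$ are within $(2\kappa)^{O(1)}h$ of $\theta$. They satisfy Assumption 2.1 with parameter $2\kappa$ when $h$ is a small enough inverse power of $2\kappa$.

Suppose that $\alpha\beta=0$ at $x$. The new literals are nonnegative, and $\beta(\beta'+h\alpha)=0$. They therefore solve the new complementarity problem, and $f_{\tilde\theta}(x)=f(x)$.

By (3), there is $x_0$ with $\|x_0\|\le(2\kappa)^{O(1)}$ at which $\alpha=\beta=1$ and all other literals vanish. At $(x_0,f(x_0))$, the affine functions $\beta$ and $\beta'+h\alpha$ equal $1$ and $h$. At $(x_0,f_{\tilde\theta}(x_0))$, one of them vanishes. Both are $(2\kappa)^{O(1)}$-Lipschitz. Hence
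$$\|f_{\tilde\theta}(x_0)-f(x_0)\|>2\epsilon(1+\|x_0\|)$$
for some $\epsilon\ge(2\kappa)^{-O(1)}$. No output is accurate for both systems.

Run the algorithm on both systems with the same randomness. The runs coincide unless $\alpha,\beta$ are both active in some round. If this had probability less than $1/3$, then with positive probability the runs would coincide and both succeed, which is impossible. ∎

## 4 Conclusion

Linear complementarity systems with independent contacts can be identified in polynomial time from a single noisy trajectory. The excitation needed is pairwise, however many modes the system has.

Several cases remain open. Our rank assumptions exclude systems with more contacts than state coordinates, and dependent contacts such as two opposing walls. We do not treat sensor noise, or process noise with an unknown non-Gaussian law. Finally, when pairwise excitation fails, identification is impossible but efficient prediction on the visited region may still be achievable.

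## Appendix A: Further Comparison with Prior Work

**Comparison with [GKLW19, BJW19].** These papers treat the case $F=I$, $A=0$, with no offsets. Their polynomial-time results make rank assumptions like ours. They need i.i.d. symmetric or Gaussian inputs, and [GKLW19] also assumes that a certain moment matrix has full rank. Their moment identities use the explicit form of a ReLU. We allow any P-matrix, offsets, and dependent, asymmetric regressors. In one respect they are more general, since their noise need not be Gaussian.

**Comparison with [BST23].** That work handles general, possibly discontinuous, piecewise affine systems under a weaker smoothness condition. It bounds prediction regret and so needs no excitation. It requires an optimization oracle, and its bounds grow with the number of modes. For our more structured class we remove both of these costs, and we obtain accuracy on unvisited modes.

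**Comparison with algebraic methods.** Identifying hybrid systems through vanishing polynomials goes back to [VSMS03], where the polynomial has one factor per mode. Correcting moment matrices for noise, as in Step 3, is the adjusted least squares method [KMV04, HLD20]. In those works the noise law is known up to at most a few parameters. Recovering annihilating differential operators from moments by linear algebra appears in [BJL19] for holonomic densities. Proposition 3.2 supplies the polynomial error bound that lets us use such operators to recover an entire unknown covariance.

## Appendix B: Models Satisfying Our Assumptions

**Positive definite coupling.** Suppose that $\lambda^\top F\lambda\ge\mu\|\lambda\|^2$ for all $\lambda$. If $\lambda\cdot s\le0$, then $\mu\|\lambda\|^2\le\lambda\cdot(F\lambda-s)$. It follows that (2) holds with constant $1+(1+\|F\|)/\mu$.

**Quadratic programs.** Let $f(x)$ minimize $\frac12y^\top Hy+y^\top Bx$ subject to $Gy\le Ex+c$, where $H\succ0$. The optimality conditions have the form (1), with
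$$C=-H^{-1}G^\top,\qquad D=E+GH^{-1}B,\qquad F=GH^{-1}G^\top.$$
Assumption 2.1 holds for some $\kappa$ whenever $G$ and $D$ have full row rank. Theorem 3.3 then learns the solution map when both the objective and the constraints are unknown.

**Equilibrium networks.** The network $\lambda=\mathrm{ReLU}(W\lambda+Bx+b)$, $f(x)=C\lambda$ has the form (1), with $F=I-W$, $D=-B$ and $c=-b$. The monotonicity condition of [WK20] says that $F$ is positive definite. Assumption 2.1 then holds for some $\kappa$ if $B$ and $C$ have rank $k$.

**Closed-loop trajectories.** Suppose that $\Sigma\succeq\rho_0^2I$ and that $\zeta_t$ is $\mathcal F_t$-measurable. Let the control at time $t$ be a $K$-Lipschitz function of the current state, chosen on the basis of $\mathcal F_{t-1}$, plus fresh $N(0,\rho_0^2I)$ noise. By the chain rule, the KL divergence between the conditional law of $x_t$ and its translate by $v$ is at most $(1+K)^2\|v\|^2/(2\rho_0^2)$. Pinsker's inequality gives smoothness with $\rho=\min\{1,\rho_0/(1+K)\}$.

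**Dimension-free excitation.** If $F=I$ and $Dx+c$ is standard Gaussian, every configuration of a pair has probability $1/4$, while every mode has probability $2^{-k}$. A bound independent of $k$ persists under coupling.

**Proposition B.1.** *Let $F=I+W$, where every row of $W$ has $\ell_1$-norm at most $1/3$. Suppose that $u=Dx+c$ is a mixture of Gaussians with covariances $\succeq I$, and that $\mathbb E|u_i|\le B$ for all $i$. Then every configuration of every two contacts has probability at least $\frac14e^{-338B^2}$.*

*Proof.* We have $z=-u-W\lambda$ and $\lambda=\max(z,0)$. Hence $\max_i\mathbb E|z_i|\le3B/2$. Fix $i\ne j$ and target signs $\varepsilon_i,\varepsilon_j$. By Markov's inequality, $|z_i|,|z_j|\le6B$ with probability at least $1/2$.

Translate $u$ by $-13B(\varepsilon_ie_i+\varepsilon_je_j)$. The resulting change in $z$ satisfies $\|\Delta z\|_\infty\le13B+\|\Delta z\|_\infty/3$. Thus $\|W\Delta\lambda\|_\infty\le6.5B$, and both $\varepsilon_i\Delta z_i$ and $\varepsilon_j\Delta z_j$ are at least $6.5B$. The target configuration therefore has probability at least $1/2$ after translation.

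In each mixture component, the likelihood ratio of the translation has second moment at most $e^{338B^2}$. Cauchy–Schwarz gives the claim. ∎
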